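\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\al}{\alpha_S}
\newcommand{\be}{\beta_M}
\newcommand{\ga}{\gamma_S}

\title{Identification of Quantile Mediation Effects\\ under Unmeasured Gaussian Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile mediation analysis asks how much of the effect of an exposure on a quantile of an outcome passes through a mediator. In the generalized structural equation model, a Gaussian copula carries the causal pathways while confounders act on the margins. We ask whether this division can make it unnecessary to measure the confounders. Suppose that omitted confounders shift the exposure, mediator and outcome by a normal vector with an unknown, unrestricted covariance matrix, and that the three error distribution functions are unknown, continuous and strictly increasing. We prove that the quantile natural direct and indirect effects are identified, without instruments or proxies, if the exposure and mediator errors are non-normal. When all three arrows of the mediation graph are present, this condition is also necessary. The result follows from a uniqueness theorem: a distribution with a nonsingular Gaussian copula, continuous non-normal margins and no coordinate independent of the rest is determined by its convolution with an unknown centred normal law. Identification needs no moment, smoothness or tail condition. Under second-moment and compactness conditions, a minimum distance estimator of the pathway coefficients is consistent when all three margins are non-normal, and is root-$n$ asymptotically normal for gamma margins with the log link.
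\end{abstract}

\noindent\textit{Some key words:} Characterization of normality; Deconvolution; Gaussian copula; Generalized structural equation model; Sequential ignorability; Unmeasured confounding.

\section{Introduction}

Mediation analysis splits the effect of an exposure into a part transmitted by an intermediate variable and a remainder. Its causal interpretation usually rests on sequential ignorability (Imai et al., 2010), which requires the common causes of the exposure, mediator and outcome to be recorded. Observational studies seldom guarantee this. In a study of toxicants, lipids and body mass, for instance, unrecorded features of diet may affect all three variables.

Chen et al.\ (2024) obtained closed forms for the quantile natural direct effect (qNDE) and the quantile natural indirect effect (qNIE) under sequential ignorability, in the generalized structural equation model (SEM) of Hao et al.\ (2023). They emphasize that this model keeps two sources of association apart. The directed acyclic graph (DAG) is encoded in a Gaussian copula, and confounders enter only the marginal regressions. This raises a question that appears not to have been asked: if a confounder is left out, can the two sources still be told apart? With normal margins they cannot, since both contribute to a single covariance matrix.

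Three difficulties arise for other margins. First, all structural innovations are Gaussian and the mechanisms are unknown nonlinear functions, so there are no linearly mixed independent sources to recover. Second, a non-normal margin may itself have a normal convolution factor, as a normal mixture does, so the strength of confounding cannot be found one variable at a time. Third, the difference between two candidate confounder covariance matrices may be indefinite, so neither candidate model need be a noisy version of the other.

In this paper we answer the question when the omitted confounders produce a normal shift on the link scale. Theorem~\ref{th:unique} shows, in any dimension, that normal margins and isolated coordinates are the only obstacles to separating a Gaussian copula distribution from additive Gaussian noise of unknown covariance. Theorem~\ref{th:effects} deduces that qNDE and qNIE are identified if the exposure and mediator errors are non-normal, and only then if all three arrows are present. The outcome may be normal. Thus the margin of the mediator, which does not appear in the formulas for the effects, helps decide whether they can be learned. We also construct estimators and tests.

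Identification through non-normality goes back to Reiers{\o}l (1950). The closest causal results concern Gaussian confounders in linear models (Chen \& Chan, 2013; Shuai et al., 2023) and in additive-error models with mechanisms of sublinear growth (Li et al., 2024). Forr\'e (2026, Theorem 6.12) allows dependent Gaussian noise in linear mixtures of independent sources that have no normal factor. Park \& Gupta (2012) use a Gaussian copula in the opposite role, to describe the confounding of a linear effect. In deconvolution, Schwarz \& Van Bellegem (2010) identify an unknown normal error variance when the signal puts no mass on a set of positive measure. Schennach \& Hu (2013) and Gassiat et al.\ (2022) allow nonlinear dependence and non-normal noise, but need the noise to have independent components or blocks, which confounding violates. None of these results covers the present model, where the noise is arbitrarily correlated and the margins may have full support, normal factors and arbitrary tails.

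Section~\ref{sec:id} gives the model and the identification results. Section~\ref{sec:est} treats estimation, testing and model diagnosis, and Section~\ref{sec:end} discusses limitations. All proofs are in the Appendix.

\section{Quantile Mediation Effect with Omitted Confounders}\label{sec:id}

\subsection{Definition of the model and the effects}

Let $W=(S,M,Y)\T$ collect the exposure, mediator and outcome, each on a known link scale on which confounders act as shifts. This is the original scale for a normal linear model, and the logarithmic scale for an exponential or gamma model with the log link. Let $X\in\R^p$ be the measured confounders, whose law is not concentrated on an affine hyperplane. For $j\in\{S,M,Y\}$ the full linear predictor is $L_j=\zeta_j\T X+V_j$, where $V=(V_S,V_M,V_Y)\T$ is unobserved. Intercepts are absorbed in the error distribution functions $F_j$. Put
\begin{gather*}
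h_j=\Phi^{-1}\circ F_j,\qquad g_j=F_j^{-1}\circ\Phi,\\
\eta=\al\be+\ga,\qquad \delta_M=(1+\al^2)^{1/2},\qquad \delta_Y=(1+\be^2+\eta^2)^{1/2}.
\end{gather*}

\begin{condition}[Generalized SEM with omitted confounders]\label{c:model}
Each $F_j$ is continuous and strictly increasing on $\R$. The vectors $X$, $V\sim\N(0,A)$ and $(\varepsilon_S,\varepsilon_M,\varepsilon_Y)\T\sim\N(0,I_3)$ are independent, where $A$ is any positive semidefinite matrix. Moreover,
\begin{align*}
S&=L_S+g_S(\varepsilon_S),\\
M(s)&=L_M+g_M\big[\{\al h_S(s-L_S)+\varepsilon_M\}/\delta_M\big],\\
Y(s,m)&=L_Y+g_Y\big[\{\ga h_S(s-L_S)+\be\delta_Mh_M(m-L_M)+\varepsilon_Y\}/\delta_Y\big],
\end{align*}
with $M=M(S)$ and $Y=Y(S,M)$.
\end{condition}

Given $(X,V)$, this is the generalized SEM of Chen et al.\ (2024) with unspecified error margins, and sequential ignorability holds. Given $X$ alone, ignorability generally fails. The condition covers any number of omitted confounders with any loadings, provided that they are jointly normal given $X$ with linear mean and constant covariance.

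Write $P_{F,R}$ for the distribution with margins $F=(F_j)$ and Gaussian copula with correlation matrix $R$. With $\zeta=(\zeta_S,\zeta_M,\zeta_Y)$, the observations satisfy
\begin{equation}\label{eq:obs}
W=\zeta\T X+\xi,\qquad \xi=e+V\sim P_{F,R}*\N(0,A),
\end{equation}
where $e_j=g_j(Z_j)$, $Z\sim\N(0,R)$, and
\[
R_{SM}=\al/\delta_M,\qquad R_{SY}=\eta/\delta_Y,\qquad R_{MY}=(\al\eta+\be)/(\delta_M\delta_Y).
\]
By the Cholesky decomposition, $(\al,\be,\ga)\mapsto R$ is a diffeomorphism from $\R^3$ onto the nonsingular correlation matrices. The standardized direct and indirect coefficients are
\begin{equation}\label{eq:coef}
\omega=\frac{\ga}{\delta_Y}=\frac{R_{SY}-R_{SM}R_{MY}}{1-R_{SM}^2},\qquad
\kappa=\frac{\al\be}{\delta_Y}=\frac{R_{SM}(R_{MY}-R_{SM}R_{SY})}{1-R_{SM}^2},
\end{equation}
so that $\omega+\kappa=R_{SY}$. Substitution in Condition~\ref{c:model} gives
\begin{equation}\label{eq:cf}
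Y(s',M(s))=L_Y+g_Y\big\{\omega h_S(s'-L_S)+\kappa h_S(s-L_S)+(1-R_{SY}^2)^{1/2}\varepsilon_0\big\},
\end{equation}
where $\varepsilon_0\sim\N(0,1)$ is independent of $(X,V)$. Given $X=x$, this variable has a continuous, strictly increasing distribution function. Let $q_\tau(s',s;x)$ be its $\tau$th quantile. The estimands of Chen et al.\ (2024) are
\begin{align*}
\mathrm{qNDE}_\tau(s,s';x)&=q_\tau(s',s;x)-q_\tau(s,s;x),\\
\mathrm{qNIE}_\tau(s,s';x)&=q_\tau(s',s';x)-q_\tau(s',s;x).
\end{align*}
By \eqref{eq:cf}, qNIE has the sign of $\al\be(s'-s)$. Effects on the original scale are obtained by applying the inverse link to $q_\tau$.

\subsection{Separating the copula from the confounders}

The law of $(X,W)$ determines $\zeta$ and the law of $\xi$, so the problem is to factor the convolution in \eqref{eq:obs}. We do this in any dimension $d\ge2$. Call coordinate $j$ \emph{isolated} if $R_{jl}=0$ for all $l\ne j$. Let $\sigma_j$ be the standard deviation of $F_j$ if $F_j$ is normal, and set $\sigma_j=1$ otherwise. Define $\tilde\sigma_j$ from $\tilde F_j$ in the same way.

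\begin{theorem}\label{th:unique}
Let $R,\tilde R$ be nonsingular $d\times d$ correlation matrices. Let each $F_j$ be continuous and each $\tilde F_j$ be nondegenerate. Suppose that
\begin{equation}\label{eq:same}
P_{F,R}*\N(0,A)=P_{\tilde F,\tilde R}*\N(0,\tilde A).
\end{equation}
Then $\tilde F_j$ is normal if and only if $F_j$ is. For every $j$ with $F_j$ non-normal,
\begin{enumerate}
\item[(i)] $\tilde A_{jl}=A_{jl}$ and $\tilde\sigma_l\tilde R_{jl}=\sigma_lR_{jl}$ for all $l\ne j$;
\item[(ii)] if $j$ is not isolated, then $\tilde F_j=F_j$ and $\tilde A_{jj}=A_{jj}$.
\end{enumerate}
In particular, if no margin is normal then $\tilde R=R$. If in addition no coordinate is isolated, then $(\tilde F,\tilde R,\tilde A)=(F,R,A)$.
\end{theorem}

Neither exception can be removed. A Gaussian copula remains Gaussian when an independent normal vector is added to the normal coordinates, or when an independent normal variable is added to an isolated coordinate. The theorem also applies when $V$ is measurement error, in which case its covariance is identified without replicates.

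\subsection{Identifiability}

A quantity is \emph{identified} if it takes the same value at all parameters that satisfy Condition~\ref{c:model} and give the true law of $(X,W)$.

\begin{theorem}\label{th:effects}
Assume Condition~\ref{c:model}.
\begin{enumerate}
\item[(i)] If $F_S$ and $F_M$ are non-normal, then $q_\tau(s',s;x)$, and hence qNDE and qNIE, are identified for all $\tau,s,s',x$.
\item[(ii)] Suppose that $F_M$ is normal and $\al\be\neq0$, or that $F_S$ is normal and $\al\ga\ne0$. Then for every $\tau$ and $x$ the pair $(\mathrm{qNDE}_\tau,\mathrm{qNIE}_\tau)$, as a function of $(s,s')$, is not identified.
\item[(iii)] If $F_S$ and at least one of $F_M,F_Y$ are non-normal, then the sign of $\al\be$, including whether it is zero, is identified. If all three are non-normal, then $(\al,\be,\ga)$ is identified.
\item[(iv)] In the submodel $A_{SS}=0$, parts (i) and (iii) hold with no assumption on $F_S$, and the case of (ii) with $F_M$ normal still holds.
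\end{enumerate}
\end{theorem}

When $\al\be\ga\neq0$, the effects are therefore identified if and only if the exposure and mediator errors are both non-normal. Part (iv) describes an exposure that is randomized given $X$, with hidden mediator--outcome confounding. There, when $\al\be\ne0$, the effects are identified if and only if the mediator error is non-normal. These conditions concern observable distributions, because $F_j$ is normal exactly when the regression error $\xi_j$ is normal.

\begin{example}
Let each $F_j$ be a mixture of two normal laws with different means and a common variance $v_j$. The law of $\xi_j$ depends on $v_j$ and $A_{jj}$ only through their sum. Nevertheless, if $\al\be\neq0$, the joint law determines every $v_j$, the whole matrix $A$ and both quantile effects.
\end{example}

\begin{example}
In the simulation design of Chen et al.\ (2024), the covariates, exposure and mediator are normal and the outcome is exponential. Condition~\ref{c:model} holds after any of the covariates is deleted. If $\al\be\ne0$, the effects are not identified, by Theorem~\ref{th:effects}(ii). Theorem~\ref{th:unique} with $j=Y$ still identifies $\sigma_SR_{SY}$, and hence the sign of the total effect.
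\end{example}

Some restriction on the law of $V$ is unavoidable. If the margins $F$ are centred, either factor of $P_{F,R}*P_{F,\tilde R}$ can be regarded as the confounding term. For gamma regression, however, normality of $V$ can be replaced by a tail condition. Say that the margins are \emph{log-gamma} if $F_j$ is the law of $\mu_j+\log G_j$, where $G_j$ is gamma with unit scale and shape $k_j>0$, and $\mu_j,k_j$ are unknown.

\begin{proposition}\label{pr:tail}
Modify Condition~\ref{c:model} by requiring log-gamma margins and allowing $V$ to have any law with $\E V=0$ and $\E\exp(c|V|)<\infty$ for all $c>0$. Then all parameters, the law of $V$ and both quantile effects are identified.
\end{proposition}

This class includes all bounded confounders, such as binary ones. The proof reads $R$ from the coefficients of tail dependence of Ledford \& Tawn (1996).

\section{Minimum Distance Estimation}\label{sec:est}

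\subsection{Formulation}

Let $(X_i,W_i)$, $i=1,\dots,n$, be a random sample.

\begin{condition}\label{c:reg}
The vectors $X$ and $W$ have finite second moments, and $(\al,\be,\ga)$ is restricted to a known compact set containing its true value.
\end{condition}

Let $\hat\zeta$ be the least squares slopes from regressing $W$ on $X$ with an intercept, and let $\hat\varphi$ be the empirical characteristic function of the vectors $W_i-\hat\zeta\T X_i$. Write $\theta=(\al,\be,\ga,A,F)$, with true value $\theta_0$, and let $\varphi_\theta$ be the characteristic function of $P_{F,R}*\N(0,A)$. Define
\[
\langle u,v\rangle=\mathrm{Re}\int_{\R^3}\overline{u(t)}\,v(t)\exp(-|t|^4)\,dt,\qquad \|u\|^2=\langle u,u\rangle .
\]
In the spirit of Heathcote (1977) and Schwarz \& Van Bellegem (2010), let $\hat\theta$ be any estimator with $\|\hat\varphi-\varphi_{\hat\theta}\|\le\inf_\theta\|\hat\varphi-\varphi_\theta\|+n^{-1}$. Here $A$ and $F$ range over everything allowed by Condition~\ref{c:model}.

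\begin{theorem}\label{th:cons}
Assume Conditions~\ref{c:model} and~\ref{c:reg}, and that no true margin is normal. Then $(\hat\alpha_S,\hat\beta_M,\hat\gamma_S)$ is strongly consistent. If also $(\al,\ga)\ne(0,0)$, the plug-in estimators of $q_\tau(s',s;x)$, qNDE and qNIE are strongly consistent for all $\tau,s,s',x$.
\end{theorem}

\subsection{Inference with gamma margins}

For log-gamma margins, regard $\theta=(\al,\be,\ga,A,\mu,k)$ as a point of $\R^{15}$. The formula $\varphi_\theta(t)=\exp(-t\T At/2)\,\E\exp(it\T e)$ makes sense for every symmetric $A$. Allowing all such matrices removes the boundary at singular $A$. Let $\hat\theta$ now minimize $\|\hat\varphi-\varphi_\theta\|$ over a compact subset of this enlarged parameter space with $\theta_0$ in its interior.

\begin{theorem}\label{th:clt}
Assume Conditions~\ref{c:model} and~\ref{c:reg} with log-gamma margins. The gradient $\dot\varphi$ of $\varphi_\theta$ at $\theta_0$ exists, $J=\langle\dot\varphi,\dot\varphi\T\rangle$ is nonsingular, and $n^{1/2}(\hat\theta-\theta_0)$ is asymptotically centred normal. The components other than $\hat\mu$ have as influence function the corresponding components of
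\[
\psi(\xi)=J^{-1}\big\langle\dot\varphi(t),\,\exp(it\T\xi)-\varphi_{\theta_0}(t)\big\rangle ,
\]
and $\mathrm{var}\{\psi(\xi)\}$ is nonsingular. If $A$ is positive definite, the plug-in estimators of qNDE and qNIE are root-$n$ asymptotically normal, possibly with zero variance.
\end{theorem}

The statement about $\hat\theta$ includes the cases $\al\be=0$ and $A=0$. It gives a Wald test of no omitted confounding, $A=0$, on six degrees of freedom. It also gives a test of no mediation: reject when the Wald tests of $\al=0$ and $\be=0$ both reject. At each fixed null parameter, and whatever the value of $A$, the limiting rejection probability is at most the nominal level. Like the usual joint significance test, this one is conservative at $\al=\be=0$.

\subsection{Model diagnosis}

Chen et al.\ (2024) report two checks of their data analysis: the correlation between the fitted mediator and outcome innovations, and a goodness-of-fit test of the copula. The three DAG coefficients can reproduce any nonsingular correlation matrix of the normal scores. Hence, once the margins are fitted correctly, the first check has population value zero with or without confounding. The second check does carry information about confounding.

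\begin{corollary}\label{co:gof}
Assume Condition~\ref{c:model}, with no normal margin and no isolated coordinate. Then $W$ given $X$ has a Gaussian copula if and only if $A=0$.
\end{corollary}

\section{Concluding Remarks}\label{sec:end}

In the generalized SEM, the separation of pathways from confounders can replace the measurement of Gaussian confounders. For a graph with all three arrows, it does so for the quantile effects exactly when the exposure and mediator errors are non-normal.

The price is reliance on the Gaussian copula and on the scale on which confounders add. The results are also pointwise in the parameter. Normal margins are limits of non-normal ones, including standardized log-gamma margins of large shape, so poor precision should be expected near them. We have not obtained a rate in Theorem~\ref{th:cons} or studied finite-sample performance. It remains open for which non-normal classes of confounders Theorem~\ref{th:unique} holds with unrestricted margins.

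\appendix
\section{Two Characterizations of the Normal Law}

Lemma~\ref{le:entire} controls the diagonal of $\tilde A-A$, and Lemma~\ref{le:scale} controls its off-diagonal entries. We write $\phi$ for the standard normal density and $\phi_r$ for the standard bivariate normal density with correlation $r$. For an entire function $G$, let $\mathcal M(r,G)=\max_{|z|\le r}|G(z)|$. We use two classical results.

\begin{itemize}
\item P\'olya (1926). There is an absolute constant $c>0$ such that, for entire functions $G,H$ with $H(0)=0$ and all $r>0$,
\begin{equation}\label{eq:polya}
\mathcal M(r,G\circ H)\ge\mathcal M\{c\,\mathcal M(r/2,H),G\}.
\end{equation}
\item Plackett (1954). We have $\partial\phi_r/\partial r=\partial^2\phi_r/\partial z_1\partial z_2$. Equivalently, the derivative in $r$ of the bivariate normal distribution function is $\phi_r$.
\end{itemize}

\begin{lemma}\label{le:entire}
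Let $(e_1,e_2)$ have continuous margins, a Gaussian copula with correlation $0<|\rho|<1$, and characteristic function $\varphi$. Suppose that for some $a>0$,
\[
\sup_{u\in\R}\exp(au^2)\,|\varphi(u,t)|<\infty\qquad\text{for every }t\in\R .
\]
Then $e_1$ is normal.
\end{lemma}

\begin{proof}
We show that the normal score function of $e_1$ is entire and grows at most linearly.

\emph{Step 1: an identity on the real line.}
The function $p_t(w)=(2\pi)^{-1}\int\exp(-iuw)\varphi(u,t)\,du$ is entire, and $|p_t(w)|\le C_t\exp\{|w|^2/(4a)\}$. On $\R$ it is the density of the complex measure $\E\{\exp(ite_2)1(e_1\in\cdot\,)\}$. In particular, $f=p_0$ is the density of $e_1$, and $F_1$ extends to an entire function with
\begin{equation}\label{eq:growth}
\log\mathcal M(r,F_1)=O(r^2),\qquad r\to\infty .
\end{equation}
Being analytic and nonconstant, $F_1$ is strictly increasing on $\R$. So $h=\Phi^{-1}\circ F_1$ is finite and real analytic there. Define the entire functions
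\[
K_t(z)=\int\exp\{itg_2(y)\}\,k(y,z)\,dy,\qquad
k(y,z)=\frac{1}{(1-\rho^2)^{1/2}}\,\phi\Big\{\frac{y-\rho z}{(1-\rho^2)^{1/2}}\Big\}.
\]
Conditioning on $e_1$ gives
\begin{equation}\label{eq:key}
p_t(w)=f(w)K_t\{h(w)\},\qquad w,t\in\R .
\end{equation}

The functions $K_t$ separate the points of $\mathbb C$. Indeed, suppose that $K_t(z)=K_t(z')$ for all real $t$. Then the finite complex measures $k(y,z)\,dy$ and $k(y,z')\,dy$ have the same image under $g_2$. Since $F_2$ is continuous, $g_2$ has the left inverse $\Phi^{-1}\circ F_2$, so $k(\cdot,z)=k(\cdot,z')$. Logarithmic differentiation in $y$ gives $\rho z=\rho z'$, and so $z=z'$.

\emph{Step 2: asymptotic values of $\Phi$.}
We recall why the entire function $\Phi$ cannot converge to a finite value outside $\{0,1\}$ along a path tending to infinity. Two integrations by parts give, uniformly in $\mathrm{Re}\,z\ge0$,
\begin{equation}\label{eq:mills}
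1-\Phi(z)=\phi(z)\int_0^\infty\exp(-zu-u^2/2)\,du=\frac{\phi(z)}{z}\{1+O(|z|^{-1})\}.
\end{equation}
Thus $|\Phi|\to\infty$ along the imaginary axis, and such a path would eventually stay in the left or the right half-plane. Since $\Phi(-z)=1-\Phi(z)$, we may take it to be the right one. Then $\exp(-z^2/2-\log z)$ has a finite nonzero limit along the path, so its continuous logarithm $-z^2/2-\log z$ converges. This is impossible as $|z|\to\infty$.

\emph{Step 3: $h$ is entire.}
The set $\Omega=\mathbb C\setminus F_1^{-1}(\{0,1\})$ is the complement of a closed discrete set. It is connected and contains $\R$. We claim that $h$ continues analytically along every path $w:[0,1]\to\Omega$ with $w(0)=0$.

Suppose that it continues for all $r<r_0$, with values $z(r)$. Then $\Phi\{z(r)\}=F_1\{w(r)\}$ tends to $F_1\{w(r_0)\}\notin\{0,1\}$. By Step 2, $z(r)$ has a finite limit point $z_0$ as $r\uparrow r_0$. Since $\phi$ has no zeros, $\Phi$ has a holomorphic inverse $\Lambda$ from a disc about $F_1\{w(r_0)\}$ onto a neighbourhood of $z_0$. Choose $r_1<r_0$ such that $z(r_1)$ lies in this neighbourhood and $F_1\{w(r)\}$ lies in the disc for $r_1\le r\le r_0$. The germ at $w(r_1)$ equals $\Lambda\circ F_1$, which continues it through $r_0$. This proves the claim.

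Every continuation satisfies \eqref{eq:key} for every real $t$. Because the $K_t$ separate points, two continuations to the same point agree at all nearby points where $f\ne0$, and hence coincide. So $h$ is a single-valued holomorphic function on $\Omega$.

Near a point outside $\Omega$, the function $\Phi\circ h=F_1$ is bounded. If $h$ had a pole or an essential singularity there, the closure of its image of a punctured neighbourhood would contain the exterior of a disc. Then $\Phi$ would be bounded, contrary to \eqref{eq:mills}. All singularities are therefore removable.

\emph{Step 4: growth.}
Apply \eqref{eq:polya} with $H=h-h(0)$ and $G=\Phi\{h(0)+\cdot\,\}$. By \eqref{eq:mills}, $\log\mathcal M(r,G)\ge r^2/4$ for large $r$. With \eqref{eq:growth} this yields $\mathcal M(r/2,H)=O(r)$. Hence $h$ is affine, and $F_1=\Phi\circ h$ is normal.
\end{proof}

The next proof combines a moment-free form of Hoeffding's covariance identity with the uniqueness principle behind matrix scaling (Sinkhorn, 1964). Both are proved in the form needed.

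\begin{lemma}\label{le:scale}
Let $F_1,F_2$ be nondegenerate. For $|r|<1$, let $P_r$ have these margins and the Gaussian copula with correlation $r$, and let $\varphi_r$ be its characteristic function. Suppose that, for some real $b$,
\[
\varphi_\rho(t)=\varphi_{\tilde\rho}(t)\exp(-bt_1t_2),\qquad t\in\R^2 .
\]
Then either $\rho=\tilde\rho$ and $b=0$, or both margins are normal.
\end{lemma}

\begin{proof}
If $\rho=\tilde\rho$, then $b=0$, as is seen near $t=0$. By symmetry assume $\rho>\tilde\rho$. The set $I_j=\{0<F_j<1\}$ is an interval of positive length. Let $D$ be the distribution function of $P_\rho$ minus that of $P_{\tilde\rho}$. It vanishes outside $I_1\times I_2$, and by Plackett's identity
\[
D(x)=\int_{\tilde\rho}^{\rho}\phi_r\{h_1(x_1),h_2(x_2)\}\,dr>0,\qquad x\in I_1\times I_2 .
\]
Also $D(x)\le\min\{F_j(x_j),1-F_j(x_j)\}$ for $j=1,2$, so $D$ vanishes at infinity.

\emph{Step 1: $D/b$ is a density with margins $F_1,F_2$.}
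Let
\[
m(t)=\varphi_{\tilde\rho}(t)\,\frac{1-\exp(-bt_1t_2)}{t_1t_2}=\frac{\varphi_{\tilde\rho}(t)-\varphi_\rho(t)}{t_1t_2},
\]
extended continuously by $m=b\varphi_{\tilde\rho}$ on the axes. The first expression bounds $m$ when $|t_1t_2|\le1$, and the second bounds it elsewhere. Let $D_1=D*\phi_0$, and let $D_2$ be the inverse Fourier transform of $m(t)\exp(-|t|^2/2)$. Both functions are smooth, vanish at infinity, and have mixed derivative $(P_\rho-P_{\tilde\rho})*\phi_0$. Their difference is a function of $x_1$ plus a function of $x_2$, and vanishes at infinity, so it is zero.

For $\epsilon>0$, Parseval's identity now gives
\[
\int D_1(x)\exp(-\epsilon|x|^2/2)\,dx=\int m(t)\exp(-|t|^2/2)\,\N(0,\epsilon I)(dt),
\]
where $I$ is the identity matrix. Let $\epsilon\downarrow0$. By monotone convergence, $\int D=\int D_1=m(0)=b$. So $b>0$ and $D$ is integrable, and $D_1=D_2$ shows that its Fourier transform is $m$. The values of $m$ on the axes show that $D/b$ has margins $F_1,F_2$. In particular, $F_j$ has a density $f_j$ that is positive on $I_j$.

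\emph{Step 2: a second density with the same margins.}
The average of the densities of $P_r$ over $\tilde\rho<r<\rho$ is
\[
p(x)=\frac{D(x)}{\rho-\tilde\rho}\prod_{j=1}^2\frac{f_j(x_j)}{\phi\{h_j(x_j)\}},\qquad x\in I_1\times I_2 .
\]
It has margins $F_1,F_2$. Moreover $D/b=p\exp\{u_1(x_1)+u_2(x_2)\}$, where
\[
u_j=\log\{\phi(h_j)/f_j\}+\tfrac12\log\{(\rho-\tilde\rho)/b\}.
\]
Equality of the margins implies that
\[
\int(\arctan u_1+\arctan u_2)\{\exp(u_1+u_2)-1\}\,p\,dx=0 .
\]
Both bracketed factors have the sign of $u_1+u_2$. Hence $u_1(x_1)+u_2(x_2)=0$ almost everywhere on $I_1\times I_2$, and each $u_j$ is almost everywhere constant. The function $h_j$ is locally absolutely continuous on $I_j$ with derivative $f_j/\phi(h_j)$, so it is affine. It maps $I_j$ onto $\R$, so $I_j=\R$ and $F_j$ is normal.
\end{proof}

\section{Proofs for Section~\ref{sec:id}}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
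Let $B=\tilde A-A$, and let $\varphi,\tilde\varphi$ be the characteristic functions of $P_{F,R}$ and $P_{\tilde F,\tilde R}$. Then \eqref{eq:same} reads
\begin{equation}\label{eq:B}
\varphi(t)=\tilde\varphi(t)\exp(-t\T Bt/2).
\end{equation}
Restriction to the $j$th axis shows that $F_j$ and $\tilde F_j$ are both normal or both non-normal. Fix $j$ with $F_j$ non-normal and $l\ne j$, and restrict \eqref{eq:B} to these two coordinates. Put $\rho=R_{jl}$ and $\tilde\rho=\tilde R_{jl}$.

Suppose that $\rho=0$. Then $\varphi$ factorizes, and so
\[
\tilde\varphi(t_j,t_l)=\tilde\varphi(t_j,0)\,\tilde\varphi(0,t_l)\exp(B_{jl}t_jt_l).
\]
Lemma~\ref{le:scale}, with margins $\tilde F_j,\tilde F_l$, gives $\tilde\rho=0$ and $B_{jl}=0$. The case $\tilde\rho=0$ is symmetric. Thus (i) holds if either correlation vanishes.

Now let $\rho\ne0$, so that $\tilde\rho\ne0$. By \eqref{eq:B}, $|\varphi(t)|\le\exp(-t\T Bt/2)$. If $B_{jj}>0$, Lemma~\ref{le:entire} with $a=B_{jj}/4$ would make $F_j$ normal. So $B_{jj}\le0$, and $\tilde F_j=F_j*\N(0,-B_{jj})$ is continuous. The same argument shows that $\tilde F_l$ is continuous if $F_l$ is non-normal. If $F_l$ is normal, then $\tilde F_l$ is normal and again continuous. Lemma~\ref{le:entire} therefore applies to $\tilde\varphi$ as well, and gives $B_{jj}\ge0$. Hence $B_{jj}=0$ and $\tilde F_j=F_j$, which proves (ii).

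If $F_l$ is non-normal, then also $B_{ll}=0$ and $\tilde F_l=F_l$, and Lemma~\ref{le:scale} gives (i). If $F_l$ is normal, we may assume $B_{ll}\ge0$ by exchanging the two representations. Add an independent $\N(0,B_{ll})$ variable to coordinate $l$ of the pair with characteristic function $\tilde\varphi$. The new pair has margins $F_j,F_l$, a Gaussian copula with correlation $\tilde\rho\tilde\sigma_l/\sigma_l$, and characteristic function $\varphi(t)\exp(B_{jl}t_jt_l)$. Lemma~\ref{le:scale} gives $B_{jl}=0$ and $\tilde\rho\tilde\sigma_l/\sigma_l=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:effects}]
If two parameters give the same law of $(X,W)$, then $(\zeta-\tilde\zeta)\T X$ is almost surely constant, since no probability law is invariant under a nonzero shift. So $\zeta=\tilde\zeta$ and \eqref{eq:same} holds.

(i) Theorem~\ref{th:unique}, with $j=S$ and $j=M$, identifies $R_{SM}$, $\sigma_YR_{SY}$, $\sigma_YR_{MY}$ and $A_{SY}$. By \eqref{eq:coef} it identifies $\sigma_Y\omega$ and $\sigma_Y\kappa$. If both vanish, \eqref{eq:cf} has the same law given $X$ as $Y$, and we are done. Otherwise $R_{SY}\ne0$ or $R_{SM}R_{MY}\ne0$, so neither $S$ nor $Y$ is isolated. Then $F_S$ and $A_{SS}$ are identified.

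If $F_Y$ is non-normal, $F_Y$ and $A_{YY}$ are identified too, and so is every ingredient of \eqref{eq:cf}. If $F_Y=\N(\mu_Y,\sigma_Y^2)$, then given $X=x$ the variable \eqref{eq:cf} equals
\[
\zeta_Y\T x+\mu_Y+\sigma_Y\omega\,h_S(s'-L_S)+\sigma_Y\kappa\,h_S(s-L_S)+U,\qquad U=V_Y+\sigma_Y(1-R_{SY}^2)^{1/2}\varepsilon_0 .
\]
Here $\mu_Y=\E\xi_Y$. The pair $(V_S,U)$ is centred normal with covariance $A_{SY}$ and variances $A_{SS}$ and $\mathrm{var}(\xi_Y)-(\sigma_YR_{SY})^2$. All these quantities are identified.

(ii) Let $j\in\{S,M\}$ have a normal margin, and take $\lambda>1$ close to one. Replace $\sigma_j$ by $\sigma_j/\lambda$, replace $R_{jl}$ by $\lambda R_{jl}$ for $l\ne j$, and add $\sigma_j^2(1-\lambda^{-2})$ to $A_{jj}$. The new parameter satisfies Condition~\ref{c:model} and gives the same observed law. Since $\al\ne0$,
\[
c=(1-R_{SM}^2)/(1-\lambda^2R_{SM}^2)>1 .
\]

If $j=M$, the only change in \eqref{eq:cf} is that $\kappa\ne0$ becomes $\lambda^2c\kappa$, with $\omega+\kappa$ fixed. So $q_\tau(s',s';x)$ is unchanged. For $s\ne s'$ the variable \eqref{eq:cf} moves strictly in one direction, and $q_\tau(s',s;x)$ changes.

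If $j=S$, then $h_S$ is affine, and $\omega\ne0$ becomes $\lambda c\omega$. For fixed $\tau$ and $x$, the old and new quantiles have the forms
\[
q=Q\Big\{\frac{R_{SY}s+\omega(s'-s)}{\sigma_S}\Big\},\qquad
\tilde q=\tilde Q\Big\{\lambda^2\,\frac{R_{SY}s+c\omega(s'-s)}{\sigma_S}\Big\},
\]
with $Q,\tilde Q$ strictly increasing. If both effects agreed for all $(s,s')$, then $q-\tilde q$ would be constant. When $R_{SY}\ne0$, the two arguments are linearly independent forms in $(s,s')$. One can then be varied while the other is held fixed, a contradiction. When $R_{SY}=0$, we have $Q=\tilde Q$, so $q-\tilde q$ vanishes exactly when $s=s'$, again a contradiction.

(iii) If $F_M$ is non-normal, the proof of (i) identifies $\sigma_Y\kappa$. If $F_M$ is normal and $F_Y$ is not, Theorem~\ref{th:unique} identifies $R_{SY}$, $\sigma_MR_{SM}$ and $\sigma_MR_{MY}$. These determine the sign of $\kappa$ by \eqref{eq:coef}. If no margin is normal, $R$ is identified.

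(iv) The row of $A$ indexed by $S$ is zero, and $F_S$ is the law of $\xi_S$. Suppose that $F_S$ is normal, so that $\sigma_S$ is known. For $l\neq S$, the product $\sigma_lR_{Sl}$ is identified by Theorem~\ref{th:unique} if $F_l$ is non-normal, and equals $\mathrm{cov}(\xi_S,\xi_l)/\sigma_S$ otherwise. Thus all conclusions of Theorem~\ref{th:unique} for $j=S$ hold, and the proofs of (i) and (iii) apply. The construction in (ii) with $j=M$ leaves $A_{SS}=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:tail}]
As before, $\zeta$ and the law of $\xi$ are identified. As $r\to\infty$, we have $\log F_j(-r)\sim-k_jr$, so $h_j(-r/k_j)\sim-(2r)^{1/2}$. Also $\log\pr(Z_j\le-z,Z_l\le-z)\sim-z^2/(1+R_{jl})$ as $z\to\infty$. Hence
\[
\frac1r\log\pr(e_j\le-r)\to-k_j,\qquad
\frac1r\log\pr\Big(e_j\le-\frac r{k_j},\,e_l\le-\frac r{k_l}\Big)\to-\frac{2}{1+R_{jl}} .
\]
Fix $\epsilon\in(0,1)$. On the event $|V|\le\epsilon r/\max(1,k_j,k_l)$, the corresponding events for $\xi$ lie between those for $e$ at $(1+\epsilon)r$ and $(1-\epsilon)r$. The complementary event has probability smaller than any exponential in $r$. Letting $\epsilon\downarrow0$ shows that both limits hold with $\xi$ in place of $e$. So $k$ and $R$ are identified, and $\E\xi=\E e$ identifies $\mu$. Dividing moment generating functions near the origin identifies the law of $V$, and \eqref{eq:cf} gives the effects.
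\end{proof}

\section{Proofs for Section~\ref{sec:est}}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
Let $\varphi_n$ be the empirical characteristic function of the true errors $\xi_i$. Then $\hat\zeta\to\zeta$ almost surely, and $|\hat\varphi(t)-\varphi_n(t)|\le|t|\,|\hat\zeta-\zeta|\,n^{-1}\sum_i|X_i|$. The strong law in Hilbert space gives $\|\hat\varphi-\varphi_{\theta_0}\|\to0$, and hence $\|\varphi_{\hat\theta}-\varphi_{\theta_0}\|\to0$, almost surely. We work on this event.

Local $L^2$ convergence of characteristic functions to a characteristic function implies weak convergence. Since $|\varphi_{\hat\theta}(t)|\le\exp(-t\T\hat At/2)$, the matrices $\hat A$ are bounded, and then the $\hat F_j$ are tight. Every subsequence thus has a further subsequence along which $(\hat F,\hat R,\hat A)\to(\tilde F,\tilde R,\tilde A)$, weakly in the first argument. The matrix $\tilde R$ is nonsingular by Condition~\ref{c:reg}. The Gaussian copula is jointly continuous in its arguments and its parameter, so \eqref{eq:same} holds. No $\tilde F_j$ is degenerate, because $\xi_j$ is not normal. Theorem~\ref{th:unique} gives $\tilde R=R$, which proves the first assertion.

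If $(\al,\ga)\ne(0,0)$, then $S$ is not isolated. So $\tilde F_S=F_S$, $\tilde A_{SS}=A_{SS}$ and $\tilde A_{SY}=A_{SY}$, and $\hat h_S\to h_S$ locally uniformly. In the fitted version of \eqref{eq:cf}, the argument of $\hat g_Y$ converges in law, jointly with $L_Y$, to a variable with no atoms. Moreover, $\hat g_Y(z_n)\to\tilde g_Y(z)$ whenever $z_n\to z$ and $\tilde g_Y$ is continuous at $z$. By the extended continuous mapping theorem, the fitted law converges to the law of \eqref{eq:cf} at the limiting parameter.

That law is the true one. If $Y$ is not isolated, then $\tilde F_Y=F_Y$ and $\tilde A_{YY}=A_{YY}$. If $Y$ is isolated, both laws equal that of $Y$ given $X=x$. The limiting distribution function is strictly increasing, so the quantiles converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
\emph{Smoothness.}
Let $f(y)=\exp\{ky-\exp(y)\}/\Gamma(k)$, with distribution function $F$, and put $T=\min(F,1-F)$. We have $F\sim f/k$ as $y\to-\infty$ and $1-F\sim f\exp(-y)$ as $y\to\infty$. Also $\partial_kf=\{y-(\log\Gamma)'(k)\}f$. Integrating over the nearer tail gives, locally uniformly in $k$,
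\[
C^{-1}T\le f\le C\exp(|y|)\,T,\qquad |\partial_kF|\le C(1+|y|)\,T .
\]
By Mills' ratio, $C^{-1}T\le\phi(h)\le C(1+|h|)T$. Therefore $g$, $g'=\phi/f(g)$ and $\partial_kg=-(\partial_kF/f)(g)$ grow at most polynomially, while $h$, $h'$ and $\partial_kh$ grow at most exponentially. Write $\varphi_\theta$ as an integral against the $\N(0,R)$ density. Its first derivatives in $\theta$ are then continuous and locally bounded by $C\exp(C|t|^2)$. So $\theta\mapsto\varphi_\theta$ is continuously differentiable in the norm $\|\cdot\|$.

\emph{Consistency.}
The first three cumulants obtained from $\varphi_\theta$ on the $j$th axis are
\[
\mu_j+(\log\Gamma)'(k_j),\qquad A_{jj}+(\log\Gamma)''(k_j),\qquad(\log\Gamma)'''(k_j).
\]
Since $(\log\Gamma)^{(4)}>0$, this map of $(\mu_j,A_{jj},k_j)$ is injective with nonsingular Jacobian. Lemma~\ref{le:scale} then determines each pair $(R_{jl},A_{jl})$. So $\theta\mapsto\varphi_\theta$ is injective on the enlarged space, and compactness gives $\hat\theta\to\theta_0$.

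\emph{Nonsingularity of $J$.}
Suppose that the derivative of $\varphi_\theta$ in a direction $(\dot R,\dot A,\dot\mu,\dot k)$ vanishes. The cumulants give $\dot\mu_j=\dot A_{jj}=\dot k_j=0$. On the $(j,l)$ plane, Plackett's identity and two integrations by parts then give
\[
t_jt_l\,\E\big[\{\dot R_{jl}\,g_j'(Z_j)g_l'(Z_l)+\dot A_{jl}\}\exp(it_je_j+it_le_l)\big]=0 .
\]
By uniqueness of Fourier transforms, the expression in braces is almost surely zero. The functions $g_j'$ and $g_l'$ are positive and nonconstant, so $\dot R_{jl}=\dot A_{jl}=0$.

\emph{Expansion.}
The least squares estimator $\hat\zeta$ is asymptotically linear. A Taylor expansion and the independence of $X$ and $\xi$ give, in norm,
\[
\hat\varphi(t)=\varphi_n(t)-i\varphi_{\theta_0}(t)\,t\T(\hat\zeta-\zeta)\T\E X+o_p(n^{-1/2}).
\]
The first-order condition for $\hat\theta$ yields $\hat\theta-\theta_0=J^{-1}\langle\dot\varphi,\hat\varphi-\varphi_{\theta_0}\rangle+o_p(n^{-1/2})$. Since $\partial_\mu\varphi_\theta=it\varphi_\theta$, the term involving $\hat\zeta$ contributes only to $\hat\mu$. This gives the stated influence function and the joint asymptotic normality of $(\hat\theta,\hat\zeta)$.

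Suppose that $v\T\psi(\xi)$ is almost surely constant. As $\xi$ has full support, the Fourier transform of $v\T J^{-1}\overline{\dot\varphi(t)}\exp(-|t|^4)$, which is real by Hermitian symmetry, is constant. It is zero by the Riemann--Lebesgue lemma. Hence $v\T J^{-1}\dot\varphi=0$, and $v=0$.

\emph{Quantile effects.}
Given $X=x$, the distribution function of \eqref{eq:cf} at $y$ is the expectation over $V$ of
\[
\Phi\Big[\frac{h_Y(y-L_Y)-\omega h_S(s'-L_S)-\kappa h_S(s-L_S)}{(1-R_{SY}^2)^{1/2}}\Big].
\]
When $A$ is positive definite, the exponential bounds above make this expectation continuously differentiable in $(y,\theta,\zeta)$, with positive derivative in $y$. The implicit function theorem and the delta method complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:gof}]
If $A=0$, the copula is Gaussian by \eqref{eq:obs}. Conversely, let $\xi\sim P_{\tilde F,\tilde R}$. The vector $\xi$ has full support and continuous margins, so $\tilde R$ is nonsingular. Theorem~\ref{th:unique} with $\tilde A=0$ gives $A=0$.
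\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Chen, C., He, Y., Wang, H. J., Xu, G. \& Song, P. X.-K. (2024). Quantile mediation analytics. arXiv:2412.15401.

Chen, Z. \& Chan, L. (2013). Causality in linear nongaussian acyclic models in the presence of latent Gaussian confounders. \emph{Neural Comput.} \textbf{25}, 1605--41.

Forr\'e, P. (2026). Foundations of independent component analysis. arXiv:2608.13229.

Gassiat, \'E., Le Corff, S. \& Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} \textbf{50}, 303--23.

Hao, W., Chen, C. \& Song, P. X.-K. (2023). A class of directed acyclic graphs with mixed data types in mediation analysis. Preprint.

Heathcote, C. R. (1977). The integrated squared error estimation of parameters. \emph{Biometrika} \textbf{64}, 255--64.

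Imai, K., Keele, L. \& Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. \emph{Statist. Sci.} \textbf{25}, 51--71.

Ledford, A. W. \& Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika} \textbf{83}, 169--87.

Li, C., Shen, X. \& Pan, W. (2024). Nonlinear causal discovery with confounders. \emph{J. Am. Statist. Assoc.} \textbf{119}, 1205--14.

Park, S. \& Gupta, S. (2012). Handling endogenous regressors by joint estimation using copulas. \emph{Marketing Sci.} \textbf{31}, 567--86.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} \textbf{41}, 351--60.

P\'olya, G. (1926). On an integral function of an integral function. \emph{J. London Math. Soc.} \textbf{1}, 12--15.

Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} \textbf{18}, 375--89.

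Schennach, S. M. \& Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Am. Statist. Assoc.} \textbf{108}, 177--86.

Schwarz, M. \& Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. \emph{Statist. Prob. Lett.} \textbf{80}, 236--41.

Shuai, K., Luo, S., Zhang, Y., Xie, F. \& He, Y. (2023). Identifiability of causal effects with non-Gaussianity and auxiliary covariates. arXiv:2304.14895.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.} \textbf{35}, 876--9.

\endgroup
\end{document}
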